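\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\DeclareMathOperator{\tr}{tr}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hD}{\widehat{\mathcal{D}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon_T}
\newcommand{\del}{\delta_T}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Large ESG Portfolios: An Elementary Consistency Proof for the
Sharpe Ratio Estimator under Gaussian Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the consistency theorem of
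Wu, Lu and Yang (2026) for their estimator of the out-of-sample (OOS) Sharpe
ratio (SR) of a regularized ESG-constrained portfolio. As in their work, returns
are Gaussian and independent of the ESG scores and the regularization matrix,
and the number of assets is proportional to the sample size $T$. We append about
$T^{1/3}$ fictitious observations and use the rotation invariance of the enlarged
sample. One matrix identity and the Chernoff bound for Gaussian quadratic forms
then take the place of random matrix theory. The original spectral assumptions
enter only through a trace bound that they imply. The printed statement needs
corrections: the sample covariance must be centered at the sample mean, a
missing tuning parameter must be restored, and the mean return cannot be
arbitrary. We prove almost sure consistency of the mean and variance estimators
when the population maximum SR is bounded, and ratio consistency of the SR
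estimator when the portfolio's expected return is of larger order than
$T^{-1/2}\log T$. An example shows that neither condition can simply be dropped
and that the second is sharp up to the logarithm.
\end{abstract}

\section{Introduction}

In the mean-variance (MV) model of \cite{markowitz}, an investor facing $p$
assets with mean return $\mu$ and covariance matrix $\Sigma$ solves
\begin{equation}\label{eq:mv}
\max_{w}\; w^\top\mu-\frac{\gamma}{2}\,w^\top\Sigma w
\end{equation}
for a risk aversion $\gamma>0$. The solution has the largest possible Sharpe
ratio (SR), namely $\rho:=(\mu^\top\Sigma^{-1}\mu)^{1/2}$. A target for the
portfolio's environmental, social and governance (ESG) score adds one linear
constraint \citep{pedersen}.

When $p$ is comparable to the number $T$ of observations, the in-sample SR of a
fitted portfolio is a biased guide to its out-of-sample (OOS) SR.
\cite{wly}, hereafter WLY, propose a corrected estimator for the regularized
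ESG-constrained portfolio. Their main result, Theorem~1, asserts its almost sure
consistency under Gaussian returns, and they base it on random matrix theory.

In this paper, we reach the result by a direct argument. Append a small block of
fictitious observations to the sample. On this block the fitted portfolio
displays its OOS risk. Now refit on the enlarged sample. Refitting shrinks the
portfolio's centered returns on the block by a factor that can be read off a
trace. After refitting, the block is a typical part of a rotation-invariant
sample, so it displays the in-sample risk. Since the block is small, the
in-sample risk has hardly changed. The two risks therefore differ by that
factor. The bias of the in-sample mean comes from the same construction with a
block of one row, the error of the sample mean.

The contributions are the following.
\begin{itemize}
\item[(1)] We give a complete proof whose only concentration estimate is the
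Chernoff bound for a weighted chi-square variable. It has no deterministic
equivalents, fixed-point equations, derivatives of resolvents, integration by
parts, or estimates of extreme sample eigenvalues. The cases $p<T$ and $p>T$,
with or without spikes, are treated together, and the Lagrange multiplier of
the constraint is never analyzed.
\item[(2)] We use fewer structural assumptions. We keep Gaussian returns and
their independence from the ESG scores and the regularization matrix, but
replace the spectral conditions by one trace bound. The limit $p/T\to1$ is
allowed, and the scores may have any distribution.
\item[(3)] We correct the statement, which is false if read literally.
Remark~\ref{rem:def} corrects two definitions, and Theorem~\ref{thm:main}
supplies conditions on $\mu$, about which WLY assume nothing.
Section~\ref{sec:cond} gives the counterexamples.
\end{itemize}

Our work belongs to the literature on estimation risk in large portfolios.
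\cite{elkaroui} uses invariance properties of Gaussian samples to quantify risk
underestimation for unregularized portfolios with linear constraints.
\cite{rubio} derive deterministic equivalents for shrinkage portfolios.
\cite{meng} estimate the OOS SR of the unconstrained regularized portfolio by
random matrix theory; this is the direct predecessor of WLY. The estimator
studied here is that of WLY.

Our work also draws on generalized cross-validation (GCV), where the same
variance correction appears. \cite{golub} derived GCV as a rotation-invariant
form of leave-one-out cross-validation, and their idea of equalizing leverages
by a rotation underlies our proof. High-dimensional guarantees for GCV are given
by \cite{patil} and, in dimension-free form, by \cite{misiakiewicz}. Close to
our Proposition~\ref{prop:risk} is Lemma~3.1 of \cite{stark}, which replaces
$\Sigma$ by the sample covariance between two resolvents when $\|\Sigma\|$ is
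bounded. Their calculus uses the companion Stieltjes transform and averaging
bounds for leave-one-out resolvents. For Gaussian data, \cite{bellec} already
avoids fixed-point equations, by differentiating the estimator and applying
Stein-type moment inequalities; this gives bounds in probability. See also
\cite{cgcv}, and \cite{benaych} for a short proof of a related trace formula by
Gaussian integration by parts. Several of these works allow more general data
or estimators, or give better rates, than we do. Our ingredients are classical:
fictitious samples go back to \cite{vc}, and the last $m$ coordinates of
\eqref{eq:key} are the block deletion formula of regression diagnostics
\citep{cook}. What we add is their combination into this proof.

Section~\ref{sec:problem} defines the portfolio and the estimator.
Section~\ref{sec:asym} states the assumptions and results,
Section~\ref{sec:cond} examines the conditions on the mean, and
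Section~\ref{sec:concl} concludes. Appendix~\ref{app:main} contains the whole
proof of the theorem. Appendix~\ref{app:cond} proves the results of
Section~\ref{sec:cond}, on which the theorem does not depend.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the
Frobenius norm, and
\[
\sigma(w):=(w^\top\Sigma w)^{1/2},\qquad
\eps:=T^{-1/2}\log T,\qquad \del:=T^{-1/6}\log T.
\]
For a possibly random $b_T\ge0$, we write $\xi_T=O_*(b_T)$ if for every $k$
there is a constant $C$ such that $\mathbb P(|\xi_T|>Cb_T)\le T^{-k}$ for all
large $T$. Such bounds can be added and multiplied. By the Borel--Cantelli
lemma, they imply that almost surely $|\xi_T|\le Cb_T$ for all large $T$.

\section{Regularized ESG-Constrained Portfolio}\label{sec:problem}

Let $r_t,a_t\in\mathbb R^p$, $t=1,\dots,T$, be the excess returns and ESG
scores, and let $\bar s$ be the target score. Put
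\[
\hmu=\frac1T\sum_t r_t,\qquad
\hS=\frac1T\sum_t(r_t-\hmu)(r_t-\hmu)^\top,\qquad
\hs=\frac1T\sum_t a_t-\bar s\one .
\]
For a constant $\eta>0$ and a positive definite $Q$, write
\[
A=\eta Q,\qquad G=(\hS+A)^{-1},\qquad \tau=\frac1T\tr(G\hS)\in[0,1).
\]
The portfolio of WLY solves \eqref{eq:mv} with $(\hmu,\hS+A)$ in place of
$(\mu,\Sigma)$, subject to $w^\top\hs=0$. It equals $\widehat w/\gamma$, where
\[
\widehat w=G(\hmu+\widehat\zeta\,\hs),\qquad
\widehat\zeta=-\frac{\hs^\top G\hmu}{\hs^\top G\hs},
\]
and $\widehat\zeta=0$ if $\hs=0$. Its OOS mean, variance and SR are described by
\[
\D_1=\widehat w^\top\mu,\qquad \D_2=\widehat w^\top\Sigma\widehat w,\qquad
\theta^*=\D_1/\sqrt{\D_2},
\]
and their estimators are
\begin{equation}\label{eq:est}
\hD_1=\widehat w^\top\hmu-\frac{\tau}{1-\tau},\qquad
\hD_2=\frac{\widehat w^\top\hS\widehat w}{\bigl(1-\frac cp\tr(G\hS)\bigr)^2},
\qquad \widehat\theta^*=\frac{\hD_1}{\sqrt{\hD_2}},
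\end{equation}
where $c=\lim p/T$.

\begin{remark}\label{rem:def}
These definitions differ from the printed ones in two places. First, the
denominator of $\hD_2$ in WLY contains $\hS+Q$ instead of $\hS+\eta Q$. We read
this as a misprint, since the portfolio depends only on the product $\eta Q$.
Second, the formula for $\hS$ following their Assumption~2 centers the returns
at the unknown $\mu$. That matrix is not observable, and with it $\hD_1$ can be
inconsistent; see Proposition~\ref{prop:ex}(c).
\end{remark}

We absorb the constraint into the inverse. Let the columns of $U$ be an
orthonormal basis of $\hs^\perp$, and for positive definite $B$ define
$\Pi(B)=U(U^\top BU)^{-1}U^\top$. Direct multiplication gives
\begin{equation}\label{eq:Pi}
\Pi(B)B\,\Pi(B)=\Pi(B),\qquad \Pi(B)-\Pi(B')=\Pi(B')(B'-B)\Pi(B).
\end{equation}
Set $P=\Pi(\hS+A)$. For every $v$, the vector $Pv$ maximizes
$w^\top v-\frac12w^\top(\hS+A)w$ over $\hs^\perp$, so by the Lagrange condition
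it differs from $Gv$ by a multiple of $G\hs$. Together with \eqref{eq:Pi}, this
shows that
\begin{equation}\label{eq:P}
\widehat w=P\hmu,\qquad \operatorname{rank}(G-P)\le1,\qquad P\hS P\preceq P.
\end{equation}

\section{Asymptotic Analysis}\label{sec:asym}

We work under four assumptions, all implied by the setting of WLY.

\begin{assumption}\label{as:ratio}
As $T\to\infty$, $p/T\to c\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:gauss}
The returns $r_t$ are i.i.d.\ $\mathcal N(\mu,\Sigma)$, with $\Sigma$ positive
definite.
\end{assumption}

These are Assumptions 1 and 2 of WLY, except that $c=1$ is allowed. Take the
$T\times p$ matrix with rows $T^{-1/2}(r_t-\mu)^\top$ and multiply it on the
left by an orthogonal matrix with last row $T^{-1/2}\one^\top$. Its law does not
change, and its last row becomes $e^\top$, where $e:=\hmu-\mu$. Call the other
$T-1$ rows $X$. This gives the usual representation
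\begin{equation}\label{eq:rep}
\hS=X^\top X,\qquad
\text{$e^\top$ and the rows of $X$ are i.i.d.\ }\mathcal N(0,\Sigma/T).
\end{equation}

\begin{assumption}\label{as:indep}
The pair $(Q,\hs)$ is independent of $(r_1,\dots,r_T)$.
\end{assumption}

WLY formulate their problem with a deterministic $Q$, and their Assumption~5
makes the scores independent of the returns. For a random $Q$, we understand the
independence in their Assumptions 4 and 5 jointly. The theorem uses no other
part of their Assumption~5.

\begin{assumption}\label{as:trace}
For some constant $\kappa$, $\tr(\Sigma A^{-1})\le\kappa T$.
\end{assumption}

Assumptions 3 and 4 of WLY give $\tr\Sigma\le Cp$ and
$Q\succeq c'(c_1I+c_2\Sigma)$, where $c'>0$ and $c_1,c_2\ge0$ are not both zero.
Hence $\tr(\Sigma A^{-1})$ is at most $Cp/(\eta c'c_1)$ if $c_1>0$, and at most
$p/(\eta c'c_2)$ if $c_2>0$. In both cases Assumption~\ref{as:trace} holds.

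The first two lemmas are standard; see \cite{laurent} for a sharper relative of
the first. We include their proofs.

\begin{lemma}\label{lem:quad}
Let $g\sim\mathcal N(0,I_d)$, and let $M$ be a symmetric matrix independent of
$g$. Then, uniformly in $d$,
\[
g^\top Mg=\tr M+O_*(\|M\|_F\log T),\qquad
\|g\|=\sqrt d\,\bigl(1+O_*(d^{-1/2}\log T)\bigr).
\]
\end{lemma}

From now on $1\le m\le T$ and $N=T-1+m$. We split $\mathbb R^N$ into its first
$T-1$ and last $m$ coordinates, indicated by subscripts 1 and 2.

\begin{lemma}\label{lem:rot}
(i) If a random $u\in\mathbb R^N$ has the same law as $Ru$ for every orthogonal
$R$, then
\[
\|u_2\|=\sqrt{m/N}\,\|u\|\,\bigl(1+O_*(m^{-1/2}\log T)\bigr).
\]
(ii) If a random matrix $0\preceq H\preceq I_N$ has the same law as $RHR^\top$
for every orthogonal $R$, then $\|H_{22}-N^{-1}(\tr H)I_m\|=O_*(m\eps)$.
\end{lemma}

We now enlarge the sample. Let $Y$ have $m$ i.i.d.\ $\mathcal N(0,\Sigma/T)$
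rows, independent of $(X,Q,\hs)$, and define
\[
X_+=\begin{pmatrix}X\\Y\end{pmatrix},\qquad
P_+=\Pi(X_+^\top X_++A),\qquad H=X_+P_+X_+^\top .
\]
By \eqref{eq:Pi},
\begin{equation}\label{eq:update}
P_+=P-P_+Y^\top YP.
\end{equation}
For orthogonal $R$, replacing $X_+$ by $RX_+$ preserves its law and leaves $P_+$
unchanged. This is how Lemma~\ref{lem:rot} enters. The rotation mixes
observations and not assets, so the structure of $\Sigma$, $Q$ and $\hs$ plays
no role.

\begin{lemma}\label{lem:hat}
Under Assumptions \ref{as:gauss} and \ref{as:indep}, $0\preceq H\preceq I_N$ and
$\|H_{22}-\tau I_m\|=O_*(m\eps)$.
\end{lemma}

Taking $m=\lceil T^{1/3}\rceil$ relates the in-sample risk to the OOS risk.

\begin{proposition}\label{prop:risk}
Under Assumptions \ref{as:gauss} and \ref{as:indep}, if $(v,Q,\hs)$ is
independent of $X$, then
\[
\|XPv\|=\bigl(1-\tau+O_*(\del)\bigr)\,\sigma(Pv).
\]
\end{proposition}

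Taking $m=1$ and $Y=e^\top$ gives the bias of the in-sample mean.

\begin{proposition}\label{prop:bias}
Under Assumptions \ref{as:gauss}--\ref{as:trace},
\[
\frac1{1-\tau}=O_*(1),\qquad e^\top Pe=\frac{\tau}{1-\tau}+O_*(\eps).
\]
\end{proposition}

The two propositions yield the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:ratio}--\ref{as:trace} hold.
\begin{itemize}
\item[(i)] With no condition on $\mu$,
\[
\hD_1-\D_1=O_*\bigl(\eps(1+\sqrt{\D_2})\bigr),\qquad
\hD_2-\D_2=O_*\bigl((\del+|p/T-c|)\,\D_2\bigr).
\]
\item[(ii)] If $\rho^2=\mu^\top\Sigma^{-1}\mu$ is bounded, or more generally if
$\rho^2(\del+|p/T-c|)\to0$, then
\[
\hD_1-\D_1\xrightarrow{\mathrm{a.s.}}0,\qquad
\hD_2-\D_2\xrightarrow{\mathrm{a.s.}}0.
\]
\item[(iii)] If $\liminf|\D_1|>0$ almost surely, or more generally if
$|\D_1|/\eps\to\infty$ almost surely, then, whatever the size of $\rho$,
\[
\widehat\theta^*/\theta^*\xrightarrow{\mathrm{a.s.}}1.
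\]
\end{itemize}
\end{theorem}

Parts (ii) and (iii) are the three conclusions of Theorem~1 of WLY. The next
section explains why they carry conditions.

\section{The Conditions on the Mean Return}\label{sec:cond}

Assumptions 1--5 of WLY permit $\mu=0$, for which $\theta^*=0$ and the ratio in
(iii) is undefined. The following example satisfies all five of their
assumptions when $c\ne1$, and shows that the difficulty goes beyond this case.

\begin{proposition}\label{prop:ex}
Let Assumptions \ref{as:ratio} and \ref{as:gauss} hold with
$\Sigma=Q=I+\one\one^\top$, $\eta=1$, $a_t\equiv(\bar s+1)\one$ and
$\mu^\top\one=0$, so that $\rho=\|\mu\|$.
\begin{itemize}
\item[(a)] If $\rho^2=T$, then $\hD_1-\D_1$ does not tend to $0$ in probability.
\item[(b)] If $\rho^2=T^{-1/2}$, then $\D_1$ is almost surely of exact order
$T^{-1/2}$, and $\widehat\theta^*/\theta^*$ does not tend to $1$ in probability.
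\item[(c)] If $\rho=1$ and $\hS$ is replaced throughout by
$T^{-1}\sum_t(r_t-\mu)(r_t-\mu)^\top$, then $\limsup(\hD_1-\D_1)<0$ almost
surely.
\end{itemize}
\end{proposition}

Thus (ii) needs some upper bound on the signal, although we do not claim that
our growth rate for $\rho$ is optimal. The threshold in (iii) is optimal up to
the factor $\log T$. It can be checked from population quantities as follows.

\begin{proposition}\label{prop:suff}
Let Assumptions \ref{as:ratio}--\ref{as:trace} hold with $Q$ deterministic and
$a_t$ i.i.d.\ $\mathcal N(s,\Omega)$, and put $\tilde s=s-\bar s\one$. Suppose
there are deterministic $w_1,w_2$ with $w_i^\top(\Sigma+A+\Omega)w_i$ bounded
and
\[
w_1^\top\mu=w_2^\top\tilde s=1,\qquad w_1^\top\tilde s=w_2^\top\mu=0.
\]
Then $\liminf\D_1>0$ almost surely.
\end{proposition}

In words, it suffices that a unit of expected return and a unit of ESG exposure
can each be obtained, without the other, at bounded penalized risk.

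\section{Conclusion}\label{sec:concl}

This paper proves the consistency theorem of WLY, with the corrections stated
above, from rotation invariance and one update formula. Both adjustments in the
estimator come from the fact that a small diagonal block of $H$ is close to
$\tau I$. The argument depends on Gaussian returns, and we have not optimized
the rate $\del$. It bypasses, and so does not recover, the deterministic limits
in Lemmas 1 and 2 of WLY. Like the original theorem, it does not cover a
regularization matrix estimated from the same returns.

\appendix

\section{Proofs for Section \ref{sec:asym}}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:quad}]
Condition on $M\neq0$, diagonalize it, and scale its eigenvalues so that
$\sum_j\lambda_j^2=1$. For $|x|\le1/4$,
\[
\mathbb E\exp\{x(g_j^2-1)\}=(1-2x)^{-1/2}\exp(-x)\le\exp(2x^2).
\]
Hence $\mathbb E\exp\{\pm\frac14\sum_j\lambda_j(g_j^2-1)\}\le\exp(1/8)$, and
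Markov's inequality gives
\[
\mathbb P\bigl(|g^\top Mg-\tr M|>t\|M\|_F\bigr)\le3\exp(-t/4).
\]
Take $t$ to be a multiple of $\log T$. The second claim follows from the case
$M=I_d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rot}]
The invariance persists when $R$ is an independent, uniformly distributed
orthogonal matrix. Such a matrix sends any unit vector to one distributed as
$g/\|g\|$, where $g\sim\mathcal N(0,I_N)$ is independent of $u$ and $H$.

(i) The vector $u$ has the law of $\|u\|\,g/\|g\|$. Apply Lemma~\ref{lem:quad}
to $\|g_2\|$ and $\|g\|$.

(ii) The matrix $M=H-N^{-1}(\tr H)I_N$ has $\tr M=0$ and $\|M\|_F\le\sqrt N$.
For any fixed unit vector $x$, the variable $x^\top Mx$ has the law of
$g^\top Mg/\|g\|^2$, which is $O_*(\eps)$ by Lemma~\ref{lem:quad}. Take a union
bound over the $m^2$ vectors $b_i$ and $(b_i\pm b_j)/\sqrt2$, $i<j$, where the
$b_i$ are the last $m$ coordinate vectors. By polarization, the largest absolute
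entry of $M_{22}$ is $O_*(\eps)$, and $\|M_{22}\|$ is at most $m$ times that.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hat}]
By \eqref{eq:Pi}, $H-H^2=X_+P_+AP_+X_+^\top\succeq0$, so $0\preceq H\preceq I$.
In the same way $0\preceq XGX^\top\preceq I$, and this matrix has trace $T\tau$.
The difference $H_{11}-XGX^\top=X(P_+-G)X^\top$ therefore has norm at most $1$.
It has rank at most $m+1$ by \eqref{eq:P} and \eqref{eq:update}. Since
$0\le\tr H_{22}\le m$, we get $|\tr H-T\tau|\le2m+1$, and so
$|N^{-1}\tr H-\tau|\le3m/T$. Replacing $X_+$ by $RX_+$ turns $H$ into
$RHR^\top$, so Lemma~\ref{lem:rot}(ii) finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:risk}]
Take $m=\lceil T^{1/3}\rceil$ and draw $Y$ independently of $(X,v,Q,\hs)$. Each
of $m\eps$, $m^{-1/2}\log T$, $\sqrt{m/T}$ and $N/T-1$ is $O(\del)$. Put
$y=YPv$ and $u=X_+P_+v$. Multiplying \eqref{eq:update} by $X_+$ on the left and
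by $v$ on the right gives
\begin{equation}\label{eq:key}
u=\begin{pmatrix}XPv\\0\end{pmatrix}+(I-H)\begin{pmatrix}0\\y\end{pmatrix}.
\end{equation}
We compare four lengths in turn.

First, given $(X,v,Q,\hs)$, the vector $y$ is
$\mathcal N(0,\sigma(Pv)^2I_m/T)$. By Lemma~\ref{lem:quad},
\[
\|y\|=\sqrt{m/T}\;\sigma(Pv)\,\bigl(1+O_*(\del)\bigr).
\]
Second, \eqref{eq:key} gives $u_2=(I-H_{22})y$. By Lemma~\ref{lem:hat},
\[
\|u_2\|=\bigl(1-\tau+O_*(\del)\bigr)\|y\|.
\]
Third, $X_+$ is independent of $(v,Q,\hs)$, and replacing it by $RX_+$ turns $u$
into $Ru$. By Lemma~\ref{lem:rot}(i) and the last two displays,
\[
\|u\|=\sqrt{N/m}\,\|u_2\|\bigl(1+O_*(\del)\bigr)
=\bigl(1-\tau+O_*(\del)\bigr)\sigma(Pv).
\]
Finally, \eqref{eq:key} and $\|I-H\|\le1$ give
$\bigl|\|XPv\|-\|u\|\bigr|\le\|y\|=O_*(\del\,\sigma(Pv))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Let $\ell_1,\dots,\ell_T$ be the nonzero eigenvalues of $A^{-1/2}\hS A^{-1/2}$,
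padded with zeros. Then $1-\tau=T^{-1}\sum_j(1+\ell_j)^{-1}$, and Jensen's
inequality gives
\[
\frac1{1-\tau}\le1+\frac1T\tr(XA^{-1}X^\top).
\]
Given $Q$, the last term is a quadratic form in a standard Gaussian vector, with
matrix $T^{-2}I_{T-1}\otimes\Sigma^{1/2}A^{-1}\Sigma^{1/2}$. By
Assumption~\ref{as:trace}, this matrix has trace at most $\kappa$ and Frobenius
norm at most $\kappa/\sqrt T$. Lemma~\ref{lem:quad} proves the first claim.

By \eqref{eq:rep}, we may take $m=1$ and $Y=e^\top$. Then
$h:=H_{22}=e^\top P_+e$ equals $\tau+O_*(\eps)$ by Lemma~\ref{lem:hat}, and
\eqref{eq:update} gives $h=(1-h)\,e^\top Pe$. Thus $e^\top Pe=h/(1-h)$, and the
second claim follows from the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:rep}, Proposition~\ref{prop:risk} applies to each
$v\in\{\mu,e,\hmu\}$. Since $(1-\tau)^{-1}=O_*(1)$ and $P\hS P\preceq P$, it
gives
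\begin{equation}\label{eq:var}
\frac{v^\top P\hS Pv}{(1-\tau)^2}=\bigl(1+O_*(\del)\bigr)\sigma(Pv)^2,
\qquad\text{and hence}\qquad \sigma(Pv)^2=O_*(v^\top Pv).
\end{equation}

(i) For $\hD_2$, take $v=\hmu$ and note that
$\frac cp\tr(G\hS)=\tau+O(|p/T-c|)$. For $\hD_1$, write
\begin{equation}\label{eq:mean}
\hD_1-\D_1=\Bigl(e^\top Pe-\frac{\tau}{1-\tau}\Bigr)+e^\top P\mu .
\end{equation}
The bracket is $O_*(\eps)$ by Proposition~\ref{prop:bias}. Given $P$, the last
term is $\mathcal N(0,\sigma(P\mu)^2/T)$, so it is $O_*(\eps\,\sigma(P\mu))$.
Now $\sigma(P\mu)\le\sqrt{\D_2}+\sigma(Pe)$, and
$\sigma(Pe)^2=O_*(e^\top Pe)=O_*(1)$ by \eqref{eq:var} and
Proposition~\ref{prop:bias}. This proves (i).

(ii) Expanding $\hmu=\mu+e$ shows that
$\hmu^\top P\hmu=2\D_1+e^\top Pe-\mu^\top P\mu\le2\D_1+e^\top Pe$. So
\eqref{eq:var} gives
\begin{equation}\label{eq:size}
\D_2=O_*(1+|\D_1|).
\end{equation}
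By Cauchy--Schwarz, $|\D_1|\le\rho\sqrt{\D_2}$, and therefore
$\D_2=O_*(1+\rho^2)$. Substitute this into (i).

(iii) Almost surely $\D_1\ne0$, and hence $\D_2>0$, for all large $T$. By (i)
and \eqref{eq:size}, almost surely $\hD_2/\D_2\to1$ and, for large $T$,
\[
\Bigl|\frac{\hD_1}{\D_1}-1\Bigr|
\le C\Bigl(\frac{\eps}{|\D_1|}+\frac{\eps}{\sqrt{|\D_1|}}\Bigr)\longrightarrow0.
\]
Hence $\widehat\theta^*/\theta^*=(\hD_1/\D_1)(\D_2/\hD_2)^{1/2}\to1$.
\end{proof}

\section{Proofs for Section \ref{sec:cond}}\label{app:cond}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Here $\tr\Sigma=2p$, the only diverging eigenvalue is $p+1$,
$\one^\top\Sigma^{-1}\one<1$, $Q=\Sigma$, and the scores have zero covariance.
So our assumptions hold, as do those of WLY when $c\ne1$.

We have $\hs=\one$ and $\Sigma U=U$. Thus $P=UKU^\top$ with
$K=(I+U^\top\hS U)^{-1}\preceq I$, and $e^\top Pe=g^\top Kg/T$, where
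$g=\sqrt T\,U^\top e$ is standard Gaussian and independent of $X$. For a fixed
unit vector $x$, Jensen's inequality and Lemma~\ref{lem:quad} give
\[
x^\top Kx\ge(1+\|XUx\|^2)^{-1}=\tfrac12+O_*(\eps).
\]
Apply this to the coordinate vectors and to $U^\top\mu/\rho$. Almost surely, for
large $T$,
\begin{equation}\label{eq:ex}
\tr K\ge p/3,\qquad \|K\|_F^2\ge p/9,\qquad
\rho^2/3\le\mu^\top P\mu\le\rho\,\sigma(P\mu)\le\rho^2 .
\end{equation}

(a) The bracket in \eqref{eq:mean} tends to $0$, while $e^\top P\mu$ is
conditionally normal with variance eventually at least $1/9$.

(b) Here $e^\top P\mu=O_*(T^{-3/4}\log T)$, so
$\D_1=\mu^\top P\mu+e^\top P\mu$ has exact order $T^{-1/2}$ by \eqref{eq:ex}.
By \eqref{eq:mean}, $\sqrt T(\hD_1-\D_1)$ equals $g^\top Kg/\sqrt T$ minus a
function of $X$, up to $o(1)$. Given $X$, the variable $g^\top Kg/\sqrt T$ has
variance $2\|K\|_F^2/T$, which stays away from zero. Since $\|K\|\le1$,
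Lyapunov's central limit theorem shows that its standardization is
asymptotically normal. Hence $\sqrt T(\hD_1-\D_1)$ does not tend to $0$ in
probability, and $\hD_1/\D_1$ does not tend to $1$. But $\hD_2/\D_2\to1$ by
Theorem~\ref{thm:main}(i), which proves the claim.

(c) The replacement is $\hS+ee^\top$, so $P$ becomes $P_+$ with $Y=e^\top$. The
matrix $A^{1/2}GA^{1/2}$ stays between $0$ and $I$ and changes by rank at most
one, so $T\tau=p-\tr(GA)$ changes by at most $1$. Keep $\tau$ for the original
value. By \eqref{eq:update},
$e^\top P_+\hmu=h+(1-h)e^\top P\mu=\tau+o(1)$ almost surely. The error of the
modified mean estimator is therefore
\[
\tau-\frac{\tau}{1-\tau}+o(1)=-\frac{\tau^2}{1-\tau}+o(1).
\]
Finally, $\tau/(1-\tau)=T^{-1}\tr K+o(1)\ge c/3+o(1)$ by
Proposition~\ref{prop:bias}, Lemma~\ref{lem:quad} and \eqref{eq:ex}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
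The vector $z=(w_2^\top\hs)w_1-(w_1^\top\hs)w_2$ lies in $\hs^\perp$. By
Lemma~\ref{lem:quad}, $w_i^\top(\hs-\tilde s)=O_*(\eps)$ and $\|Xw_i\|=O_*(1)$.
Hence $z^\top\mu=1+O_*(\eps)$ and $z^\top(\hS+A)z=O_*(1)$. Since
$z\in\hs^\perp$, we have $z^\top\mu=z^\top(\hS+A)P\mu$, so Cauchy--Schwarz and
\eqref{eq:Pi} give
\[
(z^\top\mu)^2\le z^\top(\hS+A)z\cdot\mu^\top P\mu .
\]
Thus $\liminf\mu^\top P\mu>0$ almost surely. By \eqref{eq:var},
$\D_1=\mu^\top P\mu+O_*\bigl(\eps(\mu^\top P\mu)^{1/2}\bigr)$, and the claim
follows.
\end{proof}

\end{document}
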